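# FedGauge: Optimal Rank-Independent Convergence for Heterogeneous Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous federated Low-Rank Adaptation (LoRA), client $i$ can train only $k_i$ of the $R$ latent directions of a shared adapter. The guarantee of FedCSO-LoRA bounds the squared factor gradient after $T$ rounds by $O(MG\sqrt{L\Delta/T})$, where $M\ge R/\min_i k_i$. We show that the rescaling symmetry of the factors removes this dependence on rank. Our method, FedGauge, samples rank-one components by their squared norms and enlarges their frozen vectors without changing the model. Under the same trajectory assumptions, with bounded variance replacing bounded gradients, it attains $O(L\Delta/T+\sigma\sqrt{L\Delta/(NKT)})$ for $N$ clients and $K$ local steps. No term contains $R$ or $k_i$, even for rank-one clients. Under smoothness in the weights alone, the same rate holds for the factor gradient divided by the factor norm. We prove a matching lower bound for that criterion against all randomized algorithms, including those with unrestricted clients. We also give an instance on which FedCSO-LoRA needs $\Omega(R/N)$ rounds and FedGauge needs $O(1)$.

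## 1 Introduction

LoRA fine-tunes a language model by adding a product of two thin factors to a frozen weight (Hu et al., 2022). This makes federated fine-tuning affordable, but devices differ in how much of an adapter they can train. Several methods therefore keep a rank-$R$ adapter on the server and give each client a smaller active subspace (Fang et al., 2026; Zhang et al., 2026).

The difficulty is that a narrow subspace misses most directions. FedCSO-LoRA (Anonymous, 2027) learns a preferred subspace, explores the other directions uniformly, and divides gradients by their inclusion probabilities. Its Theorem 5.1 is the starting point of this paper:

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla J(X_t)\|^2\le\frac{2\Delta}{\eta T}+L\eta M^2G^2+G^2\Big(\frac{L\gamma(K-1)M^2}{2}+\rho M\Big)^2. \tag{1}
$$

Here $G^2$ bounds gradient second moments, $\gamma$ and $\eta$ are step sizes, $\rho$ is the strength of a server filter, and $1/M$ is the smallest inclusion probability. The right side is at least $MG\sqrt{8L\Delta/T}$. It grows with $R$, does not improve with more clients, and vanishes only if $\rho\to0$.

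That analysis treats $J$ as a generic smooth function. In LoRA, however, a component $ba^\top$ is unchanged by $(b,a)\mapsto(cb,a/c)$, while the gradient in $b$ is divided by $c$. A small component can therefore be sampled rarely and then enlarged enough to compensate, at little cost in factor norm. Our contributions follow from this observation.

- We replace $M$ in Eq. (1) by an absolute constant and obtain linear speedup in clients and local steps. The result allows unequal workloads and a fixed filter, and needs no bound on gradients or client dissimilarity.
- We remove the trajectory assumptions and determine the minimax rate of the normalized factor gradient up to absolute constants. The rate is the same for every global rank and every profile of budgets.
- We show that uniform exploration can stall FedCSO-LoRA for $\Omega(R/N)$ rounds. We also give a variant that keeps its learned client subspaces and has a rank-independent guarantee.

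## 2 Related Work

**Heterogeneous Federated Adaptation.** FSLoRA analyzes a sketched objective with constants that depend on $R/k_i$ (Fang et al., 2026). The bounds for SeFoRA (Xia et al., 2026) and FedPA-LoRA (Jeon et al., 2026) contain additive sketching or truncation errors. SSF obtains linear speedup using a shared, isotropically sampled subspace of fixed relative dimension (Zhu et al., 2026). We also share the subspace, and we fold inactive components into the frozen weight as in Fed-PLoRA (Zhang et al., 2026). We know of no earlier optimal guarantee for this problem with all terms independent of the ranks.

**Low-rank Geometry and Optimization.** Mu & Klabjan (2026) analyze LoRA without smoothness in the factors. Wang et al. (2026) improve their result to $O(\varepsilon^{-4})$ exact or $O(\varepsilon^{-8})$ stochastic gradients, training all components on one machine. Rescaling symmetry has been used for conditioning (Castin et al., 2026) and aggregation (J. Chen et al., 2026), and AR1-ZO queries single components in zeroth-order training (Z. Chen et al., 2026). Training one factor at a time appears in RoLoRA (S. Chen et al., 2025), and choosing it by a coin appears in Bernoulli-LoRA (Sokolov et al., 2025). Our sampling rule adapts importance-sampled coordinate descent (Nesterov, 2012), with the symmetry supplying the block constants.

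**Lower Bounds.** Carmon et al. (2020) and Arjevani et al. (2023) treat generic nonconvex problems. Splitting a hard chain across clients is due to Arjevani & Shamir (2015), and Patel et al. (2022) give nonconvex bounds for distributed zero-respecting methods. These results do not apply directly to LoRA, where an algorithm may choose factors orthogonal to the weight gradient. We exclude that possibility with an embedding built from the anticommuting matrices of Jordan & Wigner (1928).

## 3 Problem Formulation

Let $F_i(W)$ be the expected loss of client $i$ when $W\in\mathbb R^{m\times n}$ is added to the pretrained weight. For positive weights $p_i$ summing to one, put $F=\sum_ip_iF_i$. We minimize

$$
J(X)=F(BA),\qquad X=\begin{bmatrix}B\\A^\top\end{bmatrix}\in\mathbb R^{(m+n)\times R},
$$

and write $f_i(X)=F_i(BA)$. Column $j$ of $X$ is the pair $x_j=(b_j,a_j)$, so $BA=\sum_jb_ja_j^\top$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. By the chain rule,

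$$
\nabla_{b_j}J=\nabla F(BA)\,a_j,\qquad \nabla_{a_j}J=\nabla F(BA)^\top b_j. \tag{2}
$$

Stochastic factor gradients arise in the same way from a batch gradient $\widehat G_i(W)$.

All $N$ clients take part in every round. Client $i$ trains at most $k_i$ latent directions, where $1\le k_i\le R$, and makes $K_i$ gradient evaluations. We write

$$
k=\min_ik_i,\qquad N_{\rm eff}=\Big(\sum_i p_i^2/K_i\Big)^{-1}.
$$

Equal weights and workloads give $N_{\rm eff}=NK$. Appendix A covers multiple layers.

## 4 Rescaled Subspace Optimization

In each round, FedGauge samples components, rescales them, trains one of their two factors, and restores their balance. A parameter $\theta\in[0,1]$ limits the rescaling. Its default value is $\theta=1$.

### 4.1 Subspace Selection

At $X\ne0$, the server computes

$$
w_j=\min\Big\{1,\frac{k\|x_j\|^2}{\theta^2\|X\|^2}\Big\},\qquad \mu=\min\Big\{\frac Rk,\frac1{\theta^2}\Big\}. \tag{3}
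$$

For $\theta=0$, we set $w_j=1$ and $\mu=R/k$. The server draws a set $\mathcal I$ of at most $k$ components with $\Pr(j\in\mathcal I)=w_j/\mu$. An independent fair coin selects $B$ or $A$ for training. All clients receive the same choices.

### 4.2 Subspace Rescaling

Suppose the coin selects $B$. The server forms $X'$ by replacing

$$
(b_j,a_j)\quad\text{with}\quad(b_j',a_j')=(\sqrt{w_j}\,b_j,\;a_j/\sqrt{w_j}),\qquad j\in\mathcal I.
$$

The active block consists of the vectors $b'_j$, $j\in\mathcal I$. If the coin selects $A$, the roles are exchanged. Let $g$ be the gradient of $J$ at $X'$ in the active block.

**Proposition 4.1 (Retained gradient energy).** *The set $\mathcal I$ can be sampled as specified, and*

$$
B'A'=BA,\qquad \|X'\|^2\le(1+\theta^2)\|X\|^2,\qquad \mathbb E\|g\|^2=\frac{\|\nabla J(X)\|^2}{2\mu}.
$$

*Proof.* See Appendix B.1.

For $\theta=k=1$, a single vector thus carries half of the full gradient energy in expectation, and the squared factor norm at most doubles.

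### 4.3 Local Training

Let $\varphi_i(y)$ be the value of $f_i$ after the active block of $X'$ is displaced by $y$. Starting from $y_{i,0}=0$, client $i$ evaluates a stochastic gradient $\widehat g_{i,h}$ of $\varphi_i$ at $y_{i,h}$ and sets

$$
y_{i,h+1}=\Pi_r(y_{i,h}-\gamma_i\widehat g_{i,h}).
$$

Here $\gamma_i\ge0$ is arbitrary and $\Pi_r$ projects onto the ball of radius $r$. The client uploads $z_i=K_i^{-1}\sum_{h<K_i}\widehat g_{i,h}$.

If gradient second moments are at most $G^2$ and $\gamma_iK_iG\le r$, the projection may be omitted. The upload is then the normalized endpoint of plain local SGD.

### 4.4 Server Aggregation

The server displaces the active block of $X'$ by $-\eta z$, where $z=\sum_ip_iz_i$. It then rescales each trained pair, keeping its product fixed, until $\|a_j\|^2-\|b_j\|^2$ returns to its value at the start of the round. Gradient flow conserves this quantity (Du et al., 2018). From the usual initialization $B_0=0$, restoration ensures $\|X_t\|\ge\|X_0\|$, so the method cannot reduce the gradient by shrinking toward the origin.

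The coverage filter of FedCSO-LoRA may be kept at any strength. All clients use the same projector $P$, so its coverage matrix is $(\sum_ip_iR/k_i)P\succeq P$. The filter attenuates only directions with coverage below one, and hence leaves our update unchanged.

## 5 Theoretical Analysis

Throughout, batches are fresh and independent across steps and clients. We assume $J\ge J_*$ and fix $\Delta>0$ with $J(X_0)-J_*\le\Delta$. We begin with the trajectory conditions behind Eq. (1), weakening the second-moment bound to a variance bound.

**Assumption F (Factor space).** Each $f_i$ has an $L$-Lipschitz gradient on the local trajectories, and $J$ is $L$-smooth on the server's gradient-step segments. Stochastic factor gradients at local iterates are conditionally unbiased with variance at most $\sigma^2$.

**Theorem 5.1 (Rank-independent convergence).** *Under Assumption F, take $r^2\le\Delta/(LT)$ and $\eta=\min\{1/(2L),\sqrt{N_{\rm eff}\Delta/(L\sigma^2T)}\}$. Then*

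$$
\frac1T\sum_{t<T}\mathbb E\|\nabla J(X_t)\|^2\le\mu\left(\frac{10L\Delta}{T}+8\sigma\sqrt{\frac{L\Delta}{N_{\rm eff}T}}\right). \tag{4}
$$

*For $\theta=1$, we have $\mu=1$ for every $R$ and all budgets $k_i\ge1$.*

*Proof.* See Appendix B.2.

Compared with Eq. (1), the coefficient of $\sqrt{L\Delta/T}$ falls from order $MG$ to order $\sigma/\sqrt{NK}$. With exact gradients, the rate improves from $T^{-1/2}$ to $T^{-1}$. Even $\theta=0$, which enlarges no component, has $\mu\le M$ and retains the linear speedup.

The constants in Assumption F depend on the points a method visits. To show that rescaling does not merely move the rank into these constants, we next use a global condition that mentions neither ranks nor trajectories.

**Assumption W (Weight space).** For all $i,W,W'$,

$$
\|\nabla F_i(W)-\nabla F_i(W')\|_{\rm op}\le\beta\|W-W'\|_*.
$$

The error $\Xi=\widehat G_i(W)-\nabla F_i(W)$ has mean zero. For all unit vectors $u,v$, it satisfies $\mathbb E\|\Xi v\|^2\le s^2$ and $\mathbb E\|\Xi^\top u\|^2\le s^2$.

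Ordinary Frobenius smoothness and variance bounds imply Assumption W with the same constants.

**Theorem 5.2 (Convergence without trajectory assumptions).** *Under Assumption W, take $\theta=1$ and $\kappa_t=2\|X_t\|^2$. In round $t$, use*

$$
r_t^2=\frac{\Delta}{\beta T\kappa_t},\qquad \eta_t=\frac1{\kappa_t}\min\Big\{\frac1{2\beta},\sqrt{\frac{N_{\rm eff}\Delta}{\beta s^2T}}\Big\}.
$$

*Then*

$$
\frac1T\sum_{t<T}\mathbb E\,\frac{\|\nabla J(X_t)\|^2}{\kappa_t}\le\frac{10\beta\Delta}{T}+8s\sqrt{\frac{\beta\Delta}{N_{\rm eff}T}}. \tag{5}
$$

*Suppose further that $\beta$ and $s^2$ are Frobenius smoothness and variance bounds. If each round first rotates the latent basis to make the columns of $X_t$ orthogonal, the result also holds with $\kappa_t=\max\{\|X_t\|_{\rm op}^2,\|X_t\|^2/k\}$.*

*Proof.* See Appendix B.3.

We can also control the growth of $\|X_t\|$ and remove the normalization.

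**Corollary 5.3 (Unnormalized stationarity).** *Under Assumption W, FedGauge with uploads averaged over repeated rounds returns $\widehat X$ with $\mathbb E\|\nabla J(\widehat X)\|\le\varepsilon$ in at most*

$$
T'+\frac{s^2T'^2}{N_{\rm eff}\beta\Delta}\quad\text{rounds, where}\quad T'=O\Big(1+\frac{\beta\Delta\|X_0\|^2}{\varepsilon^2}+\frac{\beta\Delta^3}{\varepsilon^4}\Big).
$$

*Proof.* See Appendix B.3.

This is $O(\varepsilon^{-4}+\varepsilon^{-8}/N_{\rm eff})$. Rank-one clients with arbitrarily different data therefore attain the exponents that Wang et al. (2026) obtain for centralized training of all components.

Because $X=0$ is always stationary, no lower bound on $\|\nabla J\|$ can hold for all algorithms. The normalized criterion in Eq. (5) does admit one.

**Theorem 5.4 (Minimax rate).** *Let $N\ge2$, $p_i=1/N$, $K_i=K$, $B_0=0$ and $A_0\neq0$. Fix any $R$ and any budgets. Over instances satisfying Assumption W with gap at most $\Delta$ and arbitrary layer size, the minimax value of $\mathbb E[\|\nabla J(\widehat X)\|^2/\|\widehat X\|^2]$ among randomized $T$-round algorithms with nonzero output is*

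$$
\Theta\left(\min\Big\{\beta\Delta,\;\frac{\beta\Delta}{T}+s\sqrt{\frac{\beta\Delta}{NKT}}\Big\}\right),
$$

*with absolute constants. The lower bound holds even if each client observes full matrices $\widehat G_i(W)$ at $K$ adaptively chosen points per round and sends unrestricted messages.*

*Proof.* See Appendix B.4.

Finally, rank independence is compatible with learned, client-specific subspaces. Keep the bases $V_i$ and preferred directions of FedCSO-LoRA, and let $w_{ij}$ be the weights in Eq. (3) for $XV_i$, with $k=k_i$ and $\theta=1$. Make three changes:

1. When a client explores, which happens with probability $\alpha\in(0,1/2]$, it samples directions with marginals $w_{ij}$. Gradients are divided by the resulting inclusion probabilities $\pi_{ij}=(1-\alpha)\mathbf 1[j\le k_i]+\alpha w_{ij}$.
2. Only the factor selected by a common fair coin is trained.
3. The server averages the lifted changes without filtering, and may then refactor the adapter.

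**Theorem 5.5 (Learned client subspaces).** *Suppose Assumption W holds, and $\mathbb E\|\widehat G_iv\|^2,\ \mathbb E\|\widehat G_i^\top u\|^2\le H^2$ for all unit $u,v$. With local step size $\alpha\sqrt{\Delta/(\beta T)}\,/\,(2HK_i\|X_t\|^2)$, this variant satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\,\frac{\|\nabla J(X_t)\|^2}{\|X_t\|^2}\le\frac{8H}{\alpha}\sqrt{\frac{\beta\Delta}{T}}.
$$

*Proof.* See Appendix B.5.

Uniform exploration gives $M=R/(\alpha k)$ when $k<R$. Only the factor $1/\alpha$ remains here.

## 6 Limitations

Our upper bounds concern modified algorithms. The unmodified FedCSO-LoRA cannot satisfy Corollary 5.3, as Section 7 shows. At $\theta=1$, the constants in Assumption F may exceed those of an unscaled trajectory, and Theorem 5.2 quantifies them through the factor norm. That norm can grow with $R$ if the initialization is not normalized.

Optimality is proved for the normalized criterion under Assumption W, with equal weights and workloads. The lower bound uses exponentially large layers, and we do not claim that Corollary 5.3 is optimal. Larger budgets may still help on particular problems. We report no experiments.

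## 7 Comparison with Uniform Exploration

The rank dependence of FedCSO-LoRA occurs even when all weight-space constants are fixed.

**Proposition 7.1 (Separation).** *For every $R\ge2$, $N$ and $K$, there is an instance with $k_i=1$, $\beta=1$, $s=2$, $\Delta=1/2$ and $\|X_0\|^2=2$ with the following property. FedCSO-LoRA, with each preferred basis completed by eigenvectors of its gradient Gram matrix, has*

$$
\mathbb E\|\nabla J(X_t)\|\ge\tfrac12\qquad\text{for all }t\le R/(4N).
$$

*This holds for all step sizes, exploration probabilities, coordination tolerances and filter strengths.*

*Proof.* See Appendix B.6.

On the same instance, Corollary 5.3 reaches any fixed accuracy in a number of rounds bounded independently of $R$, $N$ and $K$.

## 8 Conclusion

The rescaling symmetry of LoRA lets one sampled component carry a constant fraction of the factor-gradient energy. This removes the ranks from every term of the convergence bound. For the normalized factor gradient, rank-one clients attain the same minimax rate as unrestricted clients.

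# Appendix

## A Algorithm and Implementation Details

**Client cost.** Components outside $\mathcal I$ are folded into the frozen weight. Each client trains and uploads at most $k\max\{m,n\}$ numbers. FedGauge computes no full-width gradient.

**Degenerate cases.** If an updated pair has product zero, restoration makes one vector zero and gives the other the required norm. If $X_t=0$, the method stays there and the normalized gradient is read as zero. FedGauge never reaches this case from $B_0=0$, $A_0\ne0$.

**Multiple layers.** Apply Eq. (3) separately in each layer with a common coin. Summing Proposition 4.1 over layers gives Theorem 5.1 unchanged. For the weight-space upper bounds, regard adapters and gradients as block-diagonal matrices.

## B Theoretical Results and Proofs

### B.1 Sampling and rescaling

We have $w_j/\mu\le1$ and $\sum_jw_j\le\min\{R,k/\theta^2\}=k\mu$. Following Madow (1949), place consecutive half-open intervals of lengths $w_j/\mu$ in $[0,k)$. Draw $u$ uniformly from $[0,1)$ and select the intervals that meet $u+\mathbb Z$. This gives the required marginals and selects at most $k$ components.

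Rescaling preserves each product. Since $w_j\le1$, a selected pair satisfies

$$
\|x_j'\|^2\le\|x_j\|^2/w_j=\max\{\|x_j\|^2,\theta^2\|X\|^2/k\}. \tag{6}
$$

At most $k$ pairs change, which proves the norm bound.

If $w_j=0$, then $x_j=0$ and its gradient vanishes. By Eq. (2),

$$
\mathbb E\|g\|^2=\frac12\sum_{j:w_j>0}\frac{w_j}{\mu}\cdot\frac{\|\nabla F\,a_j\|^2+\|\nabla F^\top b_j\|^2}{w_j}=\frac{\|\nabla J(X)\|^2}{2\mu}.\qquad\square
$$

### B.2 Nonconvex convergence

**Local updates.** Condition on the past, the set $\mathcal I$ and the coin. Put $\varphi=\sum_ip_i\varphi_i$, so that $g=\nabla\varphi(0)$. The local iterates satisfy $\mathbb E\|y_{i,h}\|^2\le r^2$. This follows from the projection, or from Minkowski's inequality in the unprojected case.

Write $z=g+e+\xi$, where

$$
e=\sum_i\frac{p_i}{K_i}\sum_{h<K_i}\big(\nabla\varphi_i(y_{i,h})-\nabla\varphi_i(0)\big)
$$

and $\xi$ collects the gradient errors. Jensen's inequality and smoothness bound $e$. The gradient errors are martingale differences within a client and independent across clients. Hence

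$$
\mathbb E\|e\|^2\le L^2r^2,\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\sigma^2/N_{\rm eff}. \tag{7}
$$

**Descent.** It follows that

$$
2\,\mathbb E\langle g,z\rangle=\|g\|^2+\mathbb E\|g+e\|^2-\mathbb E\|e\|^2,\qquad
\mathbb E\|z\|^2\le2\,\mathbb E\|g+e\|^2+\frac{2\sigma^2}{N_{\rm eff}}.
$$

Insert these into $\varphi(-\eta z)\le\varphi(0)-\eta\langle g,z\rangle+L\eta^2\|z\|^2/2$. The coefficient of $\mathbb E\|g+e\|^2$ is $L\eta^2-\eta/2\le0$, so that term can be dropped.

Neither rescaling changes $J$. Thus $\varphi(0)=J(X_t)$ and $\varphi(-\eta z)=J(X_{t+1})$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Averaging over $\mathcal I$ and the coin with Proposition 4.1 gives

$$
\mathbb E_tJ(X_{t+1})\le J(X_t)-\frac{\eta}{4\mu}\|\nabla J(X_t)\|^2+\frac{\eta L^2r^2}{2}+\frac{L\eta^2\sigma^2}{N_{\rm eff}}. \tag{8}
$$

**Rate.** Summing Eq. (8) bounds the left side of Eq. (4) by

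$$
4\mu\Big(\frac{\Delta}{\eta T}+\frac{L^2r^2}{2}+\frac{L\eta\sigma^2}{N_{\rm eff}}\Big).
$$

Put $\nu=\sigma\sqrt{L\Delta/(N_{\rm eff}T)}$. The three terms in parentheses are at most $2L\Delta/T+\nu$, $L\Delta/(2T)$ and $\nu$. This proves Theorem 5.1. $\square$

### B.3 Weight-space guarantees

**Proof of Theorem 5.2.** Suppose $B$ is trained, the other case being symmetric. Let $C$ have columns $a_j'$, $j\in\mathcal I$. Then

$$
\varphi_i(y)=F_i(BA+yC^\top),\qquad\nabla\varphi_i(y)=\nabla F_i(BA+yC^\top)\,C,\qquad\|C\|^2\le\kappa_t.
$$

Assumption W gives

$$
\|\nabla\varphi_i(y)-\nabla\varphi_i(y')\|\le\beta\|(y-y')C^\top\|_*\|C\|\le\beta\kappa_t\|y-y'\|.
$$

Summing over the columns of $C$ also gives $\mathbb E\|\Xi C\|^2\le s^2\kappa_t$.

The derivation of Eq. (8) used only these properties of the active block. It therefore applies with $L=\beta\kappa_t$, $\sigma^2=s^2\kappa_t$ and $\mu=1$. Writing $\bar\eta=\kappa_t\eta_t$, which does not depend on $t$, we obtain

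$$
\mathbb E_tJ(X_{t+1})\le J(X_t)-\frac{\bar\eta}{4}\frac{\|\nabla J(X_t)\|^2}{\kappa_t}+\frac{\bar\eta\beta\Delta}{2T}+\frac{\beta\bar\eta^2s^2}{N_{\rm eff}}.
$$

Summing as before proves Eq. (5).

Under Frobenius assumptions, the block constants are $\beta\|C\|_{\rm op}^2$ and $s^2\|C\|_{\rm op}^2$. After the rotation, $C$ is a row submatrix of a matrix with orthogonal columns $x_j/\sqrt{w_j}$. Eq. (6) then gives $\|C\|_{\rm op}^2\le\max\{\|X_t\|_{\rm op}^2,\|X_t\|^2/k\}$, which proves the last claim. $\square$

**Proof of Corollary 5.3.** Make $T'$ updates with $\kappa_t=2\|X_t\|^2$. For each update, repeat local training from the same $X'$ for

$$
q=\max\{1,\lceil s^2T'/(N_{\rm eff}\beta\Delta)\rceil\}
$$

rounds and average the uploads. This replaces $N_{\rm eff}$ by $qN_{\rm eff}$ in Eq. (7), and $s^2/(qN_{\rm eff})\le\beta\Delta/T'$. Theorem 5.2 with horizon $T'$ has $\bar\eta=1/(2\beta)$ and gives

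$$
\frac1{T'}\sum_{t<T'}\mathbb E\frac{\|\nabla J(X_t)\|^2}{\kappa_t}\le\frac{18\beta\Delta}{T'}.
$$

Let $z^t$ be the aggregate at update $t$. Proposition 4.1 and Eq. (7) yield

$$
\frac1{T'}\sum_{t<T'}\mathbb E\frac{\|z^t\|^2}{\kappa_t}\le3(9+1+1)\frac{\beta\Delta}{T'}.
$$

Restoration preserves $c_j=\|a_j\|^2-\|b_j\|^2$. The quantity $\|x_j\|^2=(c_j^2+4\|b_ja_j^\top\|^2)^{1/2}$ is therefore a 2-Lipschitz function of the product $b_ja_j^\top$. By Cauchy–Schwarz over the active components,

$$
\|X_{t+1}\|^2-\|X_t\|^2\le2\eta_t\|z^t\|\|C\|\le\frac{\|z^t\|}{\beta\sqrt{\kappa_t}}.
$$

Consequently $\mathbb E\|X_t\|^2\le\|X_0\|^2+6\sqrt{T'\Delta/\beta}$ for $t\le T'$. For $\widehat X$ uniform among $X_0,\dots,X_{T'-1}$, another application of Cauchy–Schwarz gives

$$
\big(\mathbb E\|\nabla J(\widehat X)\|\big)^2\le\frac{36\beta\Delta}{T'}\Big(\|X_0\|^2+6\sqrt{T'\Delta/\beta}\Big).
$$

The stated $T'$ makes this at most $\varepsilon^2$, and the number of rounds is $qT'$. $\square$

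### B.4 Minimax rate

For the upper bound in Theorem 5.4, return either a uniformly chosen iterate from Theorem 5.2 or $X_0$, according to which guarantee is smaller. The latter has normalized squared gradient at most $\|\nabla F(0)\|_{\rm op}^2\le2\beta\Delta$. Indeed, a rank-one step along the top singular pair of $\nabla F(0)$ decreases $F$ by at least $\|\nabla F(0)\|_{\rm op}^2/(2\beta)$.

The lower bound transfers hard vector problems to LoRA.

**An exact embedding.** Let $Z=\operatorname{diag}(1,-1)$ and $Y=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $1\le l\le d$, define

$$
\Gamma_l=Z^{\otimes(l-1)}\otimes Y\otimes I_2^{\otimes(d-l)}.
$$

These symmetric matrices anticommute and square to the identity. Hence $\Gamma(v)=\sum_lv_l\Gamma_l$ satisfies $\Gamma(v)^2=\|v\|^2I$. Take $m=n=2^d$ and $\mathcal A(W)=(\langle\Gamma_l,W\rangle)_{l\le d}$. Then

$$
\|\mathcal A(W)\|=\max_{\|v\|=1}\langle\Gamma(v),W\rangle\le\|W\|_*.
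$$

Let $\phi_i$ be $\beta$-smooth functions on $\mathbb R^d$ with average $\phi$ and unbiased gradient oracles $\widehat\phi_i$ of variance at most $s^2$. Set $F_i=\phi_i\circ\mathcal A$ and $\widehat G_i(W)=\Gamma(\widehat\phi_i(\mathcal A(W)))$. Since $\nabla F_i(W)=\Gamma(\nabla\phi_i(\mathcal A(W)))$, Assumption W holds. Moreover, $\nabla F$ is a multiple of an orthogonal matrix, so Eq. (2) gives

$$
\|\nabla J(X)\|=\|\nabla\phi(\mathcal A(BA))\|\;\|X\|\qquad\text{for every }X\text{ of every width.} \tag{9}
$$

Each matrix query can be simulated by one vector query. It thus suffices to bound $\mathbb E\|\nabla\phi\|^2$ from below at the output of any vector algorithm. Adding unused coordinates lets the two constructions below share one dimension with $2^d\ge R$.

**The noise term.** We use Theorem 3 of Arjevani et al. (2023), which gives absolute constants $c,c'>0$ with the following property. Let $s>0$ and $\varepsilon\le c'\sqrt{\beta\Delta}$. In sufficiently large dimension, any randomized algorithm making fewer than $c\beta\Delta s^2/\varepsilon^4$ queries, counting its output, has $\mathbb E\|\nabla\phi(\text{output})\|>\varepsilon$ on some $\beta$-smooth $\phi$ with $\phi(0)-\inf\phi\le\Delta$ and an unbiased oracle of variance at most $s^2$.

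Give every client this problem. The algorithm makes at most $NKT+1\le2NKT$ queries, so its squared error is

$$
\Omega\big(\min\{\beta\Delta,\ s\sqrt{\beta\Delta/(NKT)}\}\big). \tag{10}
$$

**The communication term.** We split a randomly rotated chain of the type used by Carmon et al. (2020), and use exact gradients. Put $\tau=T+1$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\chi(z)=\pi+2\arctan z$, so that $0<\chi<2\pi$ and $\chi'\ge1$ on $[-1,1]$. For $z\in\mathbb R^\tau$, with $z_0=1$, define

$$
h(z)=\sum_{j=1}^\tau h_j(z),\qquad h_j(z)=-\psi(z_{j-1})\chi(z_j).
$$

Every subsum has bounded partial derivatives and a tridiagonal Hessian with bounded entries. For an absolute $c_1\ge1$, its gradient norm is therefore at most $c_1\sqrt\tau$ and its Hessian has spectral norm at most $c_1$.

Let $U=(u_1,\dots,u_\tau)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Set

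$$
D=10c_1\sqrt\tau,\quad \omega=\sqrt{1+\|x\|^2/D^2},\quad y(x)=x/\omega,\quad \phi(x)=h(U^\top y(x))+\|x\|^2/10.
$$

Give the odd terms of $h$ to $\lfloor N/2\rfloor$ clients and the even terms to the rest, multiplying each subsum by $N$ over its group size. Give every client the quadratic term. The multipliers are at most 3. The map $y$ has norm at most $D$, and its Jacobian $(I-yy^\top/D^2)/\omega$ has spectral norm at most 1 and Lipschitz constant $O(1/D)$. Each client objective is thus $c_2$-smooth for an absolute $c_2$. Also $\phi(0)-\inf\phi\le2\pi\tau$.

*Large gradient.* Let $z=U^\top y(x)$ and suppose $z_\tau<1$. We claim $\|\nabla\phi(x)\|\ge1/10$. If $\|x\|\ge D$, the norm is at least $D/5-c_1\sqrt\tau\ge1$.

Otherwise $1\le\omega\le\sqrt2$. Let $j$ be the first index with $z_j<1$. Then $\psi(z_{j-1})=1$, so $\partial_jh\le-\chi'(z_j)$. We have

$$
\langle u_j,\nabla\phi\rangle=\frac{\partial_jh}{\omega}+\lambda z_j,\qquad \lambda=\frac\omega5-\frac{\langle z,\nabla h\rangle}{\omega D^2}\in\Big[\frac1{10},\frac25\Big],
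$$

because $|\langle z,\nabla h\rangle|\le D^2/10$. If $z_j\ge-1$, this derivative is at most $-1/\sqrt2+2/5<-1/10$. If $z_j<-1$, it is at most $-\lambda\le-1/10$. The claim follows.

*Slow progress.* Fix the algorithm's random seed. Run it against a modified oracle that omits every term $h_j$ with $j>t$ during round $t=1,\dots,T$. Consider a round-$t$ query by a client owning an omitted term $j$. This query depends only on $u_1,\dots,u_{j-2}$. That is immediate if $j\ge t+2$. If $j=t+1$, the client does not own term $t$, so all its information depends only on $u_1,\dots,u_{t-1}$.

Given those vectors, $u_{j-1}$ is uniform on the unit sphere of a subspace of dimension at least $d-\tau$. Chebyshev's inequality gives $\Pr(z_{j-1}\ge1/2)\le4D^2/(d-\tau)$ at this query. The output depends only on $u_1,\dots,u_T$, so the same bound holds for its coordinate $z_\tau$.

Take $d\ge\tau+8D^2(NKT\tau+1)$. With probability at least $1/2$, none of these events occurs. Every omitted term then vanishes near the corresponding query, so by induction the true and modified runs coincide. Their output has gradient norm at least $1/10$.

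Finally, replace each $\phi_i$ by $(\beta\ell^2/c_2)\phi_i(\cdot/\ell)$, where $\ell^2=c_2\Delta/(2\pi\tau\beta)$. The new functions are $\beta$-smooth and their average has gap at most $\Delta$. The expected squared gradient is at least $\beta\Delta/(400\pi c_2\tau)$ on average over $U$, and hence for some $U$. Combining this with Eqs. (9) and (10) proves Theorem 5.4. $\square$

### B.5 Learned client subspaces

Condition on the history and the bases $V_i$, and suppose $B$ is trained. Write $W=BA$, $\kappa=2\|X\|^2$ and $\bar\eta=(\alpha/H)\sqrt{\Delta/(\beta T)}$. Let $a_{ij}$ be column $j$ of $A^\top V_i$, and let $\mathcal I_i$ be the active set. In weight space, the corrected local step is

$$
W_{i,h+1}=W_{i,h}-\frac{\bar\eta}{K_i}\widehat G_i(W_{i,h})\Lambda_i,\qquad \Lambda_i=\frac1\kappa\sum_{j\in\mathcal I_i}\frac{a_{ij}a_{ij}^\top}{\pi_{ij}}.
$$

Since $\pi_{ij}=0$ only for zero pairs, $\mathbb E\Lambda_i=A^\top A/\kappa$. We also have $\operatorname{tr}\Lambda_i\le1/\alpha$. On the preferred branch this follows from $\pi_{ij}\ge1/2$. On the exploring branch it follows from $\pi_{ij}\ge\alpha w_{ij}$ and Eq. (6).

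Diagonalizing $\Lambda_i$ and applying Minkowski's inequality gives $(\mathbb E\|\widehat G_i\Lambda_i\|_*^2)^{1/2}\le H/\alpha$. Therefore

$$
\big(\mathbb E\|W_{i,h}-W\|_*^2\big)^{1/2}\le\frac{h\bar\eta H}{K_i\alpha}.
$$

Because $A$ is fixed, the new adapter is $W^+=\sum_ip_iW_{i,K_i}$. Thus $\mathbb E\|W^+-W\|_*^2\le\bar\eta^2H^2/\alpha^2$. Jensen's inequality gives $\|\nabla F(W)\|_{\rm op}\le H$, so

$$
\big|\langle\nabla F(W),(\nabla F_i(W_{i,h})-\nabla F_i(W))\Lambda_i\rangle\big|\le\frac{H\beta}{\alpha}\|W_{i,h}-W\|_*.
$$

Summing over steps and clients, and using unbiasedness, we get

$$
\mathbb E\langle\nabla F(W),W^+-W\rangle\le-\frac{\bar\eta}{\kappa}\|\nabla F(W)A^\top\|^2+\frac{\beta\bar\eta^2H^2}{2\alpha^2}.
$$

Assumption W bounds the first-order Taylor remainder by $\beta\|W^+-W\|_*^2/2$. Averaging over the coin yields

$$
\mathbb E_tJ(X_{t+1})\le J(X_t)-\frac{\bar\eta}{4}\frac{\|\nabla J(X_t)\|^2}{\|X_t\|^2}+\frac{\beta\bar\eta^2H^2}{\alpha^2}.
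$$

Summing over $t$ and substituting $\bar\eta$ proves Theorem 5.5. $\square$

### B.6 Stalling under uniform exploration

We recall the relevant steps of FedCSO-LoRA for $k_i=1$. From batch factor gradients $(\widetilde G_B,\widetilde G_A)$, a client prefers the top eigenvector of $C_i=\widetilde G_B^\top\widetilde G_B+\widetilde G_A\widetilde G_A^\top$. Coordination keeps this vector when $\widetilde G_B^\top R_B+\widetilde G_AR_A^\top=0$, where $(R_B,R_A)$ is the negative of the previous global update. Exploration selects any given other basis vector with probability at most $1/R$. The filter is a spectral function of a weighted sum of the active projectors.

Take $n=R$ and $m=1+(K+1)^2R^2$. Every client has the batch loss

$$
\tfrac12(W_{11}-1)^2+2\zeta W_{j2},
$$

where $\zeta$ is a fair sign and $j$ is independent and uniform on $\{2,\dots,m\}$. Start from $B=0$, $a_1=e_1$, $a_2=e_2$, with all other $a_l$ zero. The constants are as stated in Proposition 7.1.

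Suppose that so far no row index $j$ has been drawn twice and no client has explored the latent direction $e_1$. We claim that $A$ is unchanged and that $b_2$ is the only nonzero column of $B$, with support on previously drawn rows.

Under this hypothesis $W_{11}=0$, and a fresh batch gives $\widehat G=-e_1e_1^\top+2\zeta e_je_2^\top$. Hence $B^\top\widehat G=0$ and $C_i=\operatorname{diag}(1,4,0,\dots,0)$. The coordination matrix vanishes because $R_B$ is supported on old rows. The preferred direction is therefore $e_2$, and the completed basis contains $\pm e_1$.

Training along $e_2$ changes only $b_2$, and only on the drawn rows. Training along a direction orthogonal to $e_1$ and $e_2$ changes nothing, since both active vectors are zero. Finally, $e_2$ is an eigenvector of the filter. The claim follows by induction, and Eq. (2) gives $\|\nabla J\|=1$ at every such iterate.

The first $t\le R/(4N)$ rounds use at most $(K+1)R/4$ batches. A row repeats with probability at most $1/32$. Before any repetition, the direction $e_1$ is explored with probability at most $Nt/R\le1/4$. Thus $\|\nabla J(X_t)\|=1$ with probability at least $1/2$. $\square$
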